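# Optimal pooling designs for detecting variants in next generation sequencing data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The oracle procedure of Zhao, Wang and Wei (2013) maximizes the number of variants discovered from given DNA pools at a given false discovery rate. We ask how many can be discovered when the pools are chosen as well. With $M$ libraries and total depth $T$, we allow any number of individuals, any mixing proportions, any overlap between pools and any allocation of reads. For many deeply sequenced pools, we find the exact limit of the optimal power. The detectable allele frequency is of order $\sqrt{\log(M/\pi_1)/(MT)}$, where $\pi_1$ is the proportion of variant sites, and the optimum is attained by disjoint equimolar pools. One explicit design, which needs no prior on allele frequencies, is optimal until its power exceeds 99.3%. The proof rests on a new sharp inequality for weighted sums of exponential variables.

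## 1. Introduction

Preparing a sequencing library can cost far more than reading it, so studies of rare variants often put many individuals in one library. A larger pool is more likely to contain a carrier, but the carrier's reads are then harder to tell from errors. Multiplicity makes this worse, because most of the tested sites carry no variant.

Zhao, Wang and Wei (2013), henceforth ZWW, analyze $M$ disjoint pools of $N$ haploids with the binomial–binomial model of Wei et al. (2011). They derive the oracle testing procedure and an empirical Bayes version of it. Their optimality concerns the analysis only. The same libraries and reads could serve larger, unequal or overlapping pools, and it is natural to ask whether any of these would let the oracle discover more.

Earlier studies of design work within restricted families. Lee et al. (2011) and Wang et al. (2012) compare sizes and depths of disjoint pools for specified analyses. Overlapping pools have been constructed to identify carriers [Prabhu and Pe'er (2009), Shental, Amir and Zuk (2009)]. Masoero et al. (2022) balance depth against sample size for individually sequenced samples. Sharp boundaries in sparse detection [Ingster (1997), Donoho and Jin (2004)] take the measurement scheme as given. To our knowledge, no sharp bound on discovery over all pooling designs was available.

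In this article we obtain such a bound and attain it. A truncated likelihood argument in the style of Ingster (1997) reduces the question to a tail problem for a sum of squares under a first-moment constraint. The corresponding linear problems of Feige and Samuels were solved recently [Fu et al. (2026), Ling (2026)]. Linear bounds cover our problem only up to power $1-e^{-1}$. We borrow from Fu et al. the idea of deriving a tail inequality from Gaffke's $p$-value, whose validity was proved by Vlassis and Thomas (2026). We then solve the resulting extremal problem for exponential variables, which gives the whole power curve.

Section 2 presents the model and the theorems. Section 3 compares designs numerically, Section 4 considers costs, and Section 5 concludes. All proofs are in the Supplement.

## 2. Statistical models and methods

A *design* $D$ consists of a number $n$ of haploids, mixing proportions $w_{jh}\ge0$ with $\sum_{h=1}^n w_{jh}=1$ for each pool $j\le M$, and integer depths $K_j\ge0$ with $\sum_jK_j\le T$. The *standard design* of size $N$ has $M$ disjoint pools of $N$ equally weighted haploids, each read at depth $K=\lfloor T/M\rfloor$.

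Fix the error rate $0<\varepsilon<3/4$ and put
$$\varepsilon_0=\varepsilon/3,\qquad \beta=1-4\varepsilon/3,\qquad \sigma_0^2=\varepsilon_0(1-\varepsilon_0).$$
At a site with allele frequency $\theta$, the counts of alternative reads follow
$$Z_h\overset{\rm iid}{\sim}\operatorname{Bernoulli}(\theta),\qquad X_j\mid Z\overset{\rm ind}{\sim} b\Big(K_j,\ \varepsilon_0+\beta\sum_hw_{jh}Z_h\Big).\tag{2.1}$$
For a standard design this is the binomial–binomial model. The relevant scales are
$$L=\log\frac M{\pi_1},\qquad N_*=\frac{\beta}{\sigma_0}\sqrt{\frac{T}{2ML}},\qquad \theta_*=\frac1{MN_*}=\frac{\sigma_0}{\beta}\sqrt{\frac{2L}{MT}}.\tag{2.2}$$

There are $p$ independent sites, with $p$ arbitrary. Site $i$ is a variant ($\mu_i=1$) with probability $\pi_1=1-\pi_0$. Its frequency is then $c_i\theta_*$, where $c_i$ has a fixed law $G$ on a bounded subset of $(0,\infty)$. Otherwise its frequency is zero.

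Except in Theorem 2.5, limits are taken with
$$M\to\infty,\qquad \rho_M:=\frac{\log M}{L}\to\rho\in[0,1),\qquad \frac{T}{ML}\to\infty.\tag{2.3}$$
Thus $\rho$ is the share of the multiplicity due to searching over pools rather than over sites.

### 2.1. Oracle power over all designs

For possibly randomized decisions $\delta_i\in\{0,1\}$ based on all the data, define
$$\mathit{mFDR}=\frac{E\sum_i(1-\mu_i)\delta_i}{E\sum_i\delta_i},\qquad \mathit{Pow}=\frac{E\sum_i\mu_i\delta_i}{p\pi_1}.$$
Fix $\alpha\in(0,1)$. Let $\mathit{Pow}_{\rm OR}(D)$ be the supremum of the power subject to $\mathit{mFDR}\le\alpha$. This is the power of the local fdr oracle, randomized at its threshold [Sun and Cai (2007)]. We use the marginal FDR because the expected-ratio version allows rejecting everything with probability $\alpha$, whatever the design.

Put
$$b_k=\sqrt{\rho+\frac{1-\rho}{k}},\qquad \Phi_\rho(c)=\max_{k\ge1}P\{\operatorname{Poisson}(c/b_k)\ge k\}.\tag{2.4}$$
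The terms tend to zero as $k\to\infty$, locally uniformly in $c$. Hence the maximum exists and $\Phi_\rho$ is continuous.

**Theorem 2.1.** *If the variants have frequency $c\theta_*$, then*
$$\sup_D\mathit{Pow}_{\rm OR}(D)\longrightarrow\Phi_\rho(c).$$
*For general $G$, $\ \sup_D\mathit{Pow}_{\rm OR}(D)\le\int\Phi_\rho\,dG+o(1)$.*

### 2.2. An optimal pooling and testing procedure

Each term of (2.4) is attained by a standard design with a partial conjunction test [Benjamini and Heller (2008)]. Let $\mathrm{KL}(q\|\varepsilon_0)$ denote the Bernoulli Kullback–Leibler divergence.

**Definition 2.1 (Procedure $\mathcal P_k$).**

1. Find $q_k>\varepsilon_0$ such that $K\cdot\mathrm{KL}(q_k\|\varepsilon_0)=\log M+k^{-1}\log(L/\pi_1)$.
2. Use the standard design of size $N_k=\big\lfloor \beta/\{(1+L^{-1/4})(q_k-\varepsilon_0)\}\big\rfloor$.
3. At each site, flag the pools with $X_j\ge Kq_k$.
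4. Call a variant if at least $k$ pools are flagged.

**Theorem 2.2.** *For fixed $k$, we have $N_k\sim N_*/b_k$, and $\mathcal P_k$ satisfies*
$$\mathit{mFDR}\to0,\qquad \mathit{Pow}\to\int P\{\operatorname{Poisson}(c/b_k)\ge k\}\,dG(c).$$

The best $k$ depends on the unknown frequency, but little is lost by always taking $k=1$.

**Theorem 2.3.** *For all $\rho$ and all $c\le5$, $\Phi_\rho(c)=1-e^{-c}$. Hence $\mathcal P_1$ is asymptotically optimal among all designs and procedures for every $G$ on $(0,5]$. For any other $G$, its asymptotic loss of power is at most $e^{-5}<0.007$.*

The constant 5 is nearly best possible: when $\rho=0$ and $c=5.1$, $\mathcal P_2$ is strictly better than $\mathcal P_1$. The next result gives the price of other designs.

**Theorem 2.4.** *Let the variants have frequency $c\theta_*$.*

*(i) Suppose the depths are equal and every haploid enters $d$ pools, with the same weight in each. Then $\limsup\mathit{Pow}_{\rm OR}\le\Phi_\rho(c/\sqrt d)$.*

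*(ii) Consider standard designs with $N/N_*\to\lambda\in(0,\infty)$. If $\rho\lambda^2\ge1$, then $\mathit{Pow}_{\rm OR}\to0$. If $\rho\lambda^2<1$ and $x=(1-\rho)/(\lambda^{-2}-\rho)$ is not an integer, then*
$$\mathit{Pow}_{\rm OR}\to P\{\operatorname{Poisson}(c\lambda)>x\}.$$

The oracle's limiting power is therefore a sawtooth in the pool size. It drops each time one more carrier is needed for a call.

ZWW redraw the frequency from $U(0,a)$ for each pool. If $a=2c\theta_*$, Theorems 2.2 and 2.4(ii) hold for their model with $G$ the point mass at $c$. Indeed, in both models a pool contains one carrier with probability $Nc\theta_*+O(M^{-2})$ and several with probability $O(M^{-2})$. The nonnull laws thus differ by $O(1/M)$ in total variation, and the null laws agree.

The first part of the power curve does not require many pools.

**Theorem 2.5.** *Fix $M\ge1$, and let $\pi_1\to0$ and $T/L\to\infty$. If the variants have frequency $c\theta_*$ with $c<1$, then $\sup_D\mathit{Pow}_{\rm OR}(D)\to1-e^{-c}$, and $\mathcal P_1$ attains this limit.*

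### 2.3. Why equal weights are optimal

Let $E_0,E_1,\dots$ be independent standard exponential variables, and let $\Gamma_k=E_1+\dots+E_k$.

**Theorem 2.6.** *If $y_1,\dots,y_n\ge0$ and $\sum y_i^2=1$, then for every $c>0$,*
$$P\Big(\sum_iy_iE_i\le c\Big)\le\max_{1\le k\le n}P\big(\Gamma_k/\sqrt k\le c\big).$$

Extremal probabilities of this kind have been studied with $\sum y_i$ fixed [Bock et al. (1987), Székely and Bakirov (2003)]. With $\sum y_i^2$ fixed, Brazitikos and Pandis (2025) show that integer moments are minimized by equal weights on a subset; see also Brazitikos, Tang and Tkocz (2026). Theorem 2.6 establishes that structure for every tail probability. It yields the inequality behind Theorem 2.1.

**Corollary 2.1.** *Let a random set $I$ contain each $h\le n$ independently with probability $\theta<1$. Let $y_h\ge0$ satisfy $-\log(1-\theta)\sum_hy_h\le c$. Then*
$$P\Big\{\sum_{h\in J}y_h^2\ge1+(|J|-1)\rho\ \text{ for some nonempty }J\subseteq I\Big\}\le\Phi_\rho(c).$$

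Taking all $y_h=b_k$ and letting $\theta\to0$ shows that this bound is sharp.

## 3. Numerical comparison

Table 1 evaluates the limits of Section 2 for $\rho=0$. The entries come from the formulas, not from simulation.

*Table 1. Limiting power at allele frequency $c\theta_*$.*

| Design | $c=0.5$ | $c=1$ | $c=2$ | $c=3$ | $c=6$ |
|---|---|---|---|---|---|
| Best possible | 0.3935 | 0.6321 | 0.8647 | 0.9502 | 0.9980 |
| $\mathcal P_1$ | 0.3935 | 0.6321 | 0.8647 | 0.9502 | 0.9975 |
| Standard, $N=0.8N_*$ | 0.3297 | 0.5507 | 0.7981 | 0.9093 | 0.9918 |
| Standard, $N=1.2N_*$ | 0.1219 | 0.3374 | 0.6916 | 0.8743 | 0.9939 |
| Overlap $d=4$ (upper bound) | 0.2212 | 0.3935 | 0.6321 | 0.7769 | 0.9502 |

For the rarest variants, pools that are 20% too large lose much more power than pools that are 20% too small. Placing each individual in four pools at least doubles the frequency needed for a given power.

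## 4. Cost analysis

Apart from the logarithm, $\theta_*$ depends on the resources only through the product $MT$. With linear costs, (2.2) therefore recommends spending half of the budget on libraries and half on reads.

ZWW describe a project in which a library costs \$405 and a lane of total depth about 3840 costs \$2200. For the price of 96 libraries and one lane, one could buy $M=50$ and $T=36{,}000$. With $\pi_1=0.001$, this divides $\theta_*$ by about 2.3.

This is only a first-order guide, since convergence is slow. With $\varepsilon=0.01$, the second allocation has $N_*\approx99$, whereas Definition 2.1, which uses the exact divergence and a safety margin, gives $N_1=39$.

## 5. Conclusion and discussion

We have determined the largest asymptotic power that any pooling design and testing procedure can achieve together under mFDR control. Disjoint equimolar pools attain it, and one pool size is optimal or nearly so for every frequency distribution. Overlap can identify carriers, but spreading each individual evenly over $d$ pools raises the detection limit by a factor of at least $\sqrt d$.

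Some cases remain open. First, for fixed $M$ we have not found the optimum for all $c\ge1$. It cannot always equal (2.4): when $c>\sqrt M$, one very large pool that receives all the reads has divergence $(c^2/M+o(1))L$ from the null and power tending to one. Second, our designs need a depth per pool much larger than $L$. Third, we assume a known error rate common to all sites, as ZWW do.

## Supplement: proofs of the theorems

Sums of independent exponential variables have log-concave densities. If $S\ge0$ has a log-concave density, then $\log P(S>x)$ is concave and vanishes at zero. This gives
$$P(S>x)^{1/x}\ \text{is nonincreasing},\qquad P(S>ES)\ge e^{-1}.\tag{S.1}$$
The second statement is Jensen's inequality, since the log-survival function evaluated at $S$ has mean $-1$.

### S.1. Proof of Theorem 2.6

The function $F(y)=P(\sum y_iE_i\le c)$ attains its maximum on the nonnegative part of the sphere. Suppose a maximizer has two unequal positive coordinates. Rescale $y$ and $c$ so that these are $y_1=1$ and $y_2=\omega\in(0,1)$, and put
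$$\sigma=1+\omega,\qquad z=\sqrt{1+\omega^2},\qquad \nu=1/\omega-1.$$
We show that replacing $(1,\omega)$ by $(z,0)$ strictly increases $F$.

Let $f$ be the density of $S=\sum y_iE_i$, and let $g(t)$ be the density of $S+tE_0$ at $c$. Thus
$$g(0)=f(c)>0,\qquad g(t)=t^{-1}\int_0^cf(c-x)e^{-x/t}\,dx.$$
Size-biasing an exponential variable adds an independent copy. This gives the standard identity
$$-\partial F/\partial y_i=f(c)\,E(E_i\mid S=c)=g(y_i).\tag{S.2}$$
The Lagrange condition is therefore
$$g(\omega)=\omega g(1).\tag{S.3}$$

*Step 1: the gain from merging.* As a function of $c$, the increase $\Delta$ in $F$ has Laplace transform
$$\frac{\hat f(s)}s\left\{\frac{(1+s)(1+\omega s)}{1+zs}-1\right\}=\hat f(s)\,\frac{\sigma-z+\omega s}{1+zs}.$$
Since $2\omega=\sigma^2-z^2$, inversion gives
$$\Delta=\frac{\sigma-z}{2z}\big\{(\sigma+z)g(0)-(\sigma-z)g(z)\big\}.\tag{S.4}$$

*Step 2: $(\sigma-z)g(z)\le\omega g(1)$.* Let $V$ have the log-concave density $f(c-x)e^{-x}/g(1)$ on $[0,c]$. Then $Ee^{(1-1/t)V}=tg(t)/g(1)$, so (S.3) says that $Ee^{-\nu V}=\omega^2$. An exponential variable $V^*$ with mean $\sigma/\omega$ satisfies the same equation.

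Put $R(x)=P(V>x)-P(V^*>x)$, so that $\int_0^\infty e^{-\nu x}R(x)\,dx=0$. By log-concavity there is $x_0$ with $R\ge0$ before $x_0$ and $R\le0$ after it. Let $\kappa=1-1/z>0$. We have $\kappa\sigma/\omega<1$ because $z<\sigma$, and
$$\int_0^\infty e^{\kappa x}R(x)\,dx=\int_0^\infty\big\{e^{\kappa x}-e^{(\kappa+\nu)x_0-\nu x}\big\}R(x)\,dx\le0.$$
Consequently
$$\frac{zg(z)}{g(1)}=Ee^{\kappa V}\le Ee^{\kappa V^*}=\frac1{1-\kappa\sigma/\omega}=\frac{\omega z}{\sigma-z}.$$

*Step 3: $\omega g(1)\le\frac32\sigma g(0)$.* Let $\Psi(x)=\coth x-1/x\in(0,1)$ for $x>0$. The function $x\Psi(x)$ is convex, since its second derivative is $2x\Psi(x)/\sinh^2x$. Also $\Psi(x)/x=\sum_{k\ge1}2/(x^2+\pi^2k^2)$ is decreasing, so $\Psi'\le\Psi/x$. Together with $\Psi'=1-\Psi^2-2\Psi/x$, this gives
$$x\le\frac{3\Psi(x)}{1-\Psi(x)^2}.\tag{S.5}$$

Put $\ell=g(1)/g(0)$, $U=E_1+\omega E_2$ and $W=E_1-\omega E_2$. By (S.2) and (S.3),
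$$E(U\mid S=c)=z^2\ell,\qquad E(W\mid S=c)=(1-\omega^2)\ell.$$
Given $S=c$ and $U=u$, the density of $W$ is proportional to $e^{\nu w/2}$ on $[-u,u]$. Its mean is $u\Psi(\nu u/2)$. Jensen's inequality therefore gives
$$\Psi(\nu z^2\ell/2)\le\frac{1-\omega^2}{1+\omega^2}.$$
By (S.5), $\nu z^2\ell/2\le3(1-\omega^2)z^2/(4\omega^2)$. This simplifies to $\ell\le3\sigma/(2\omega)$.

Since $z>\sigma/2$, Steps 2 and 3 give $(\sigma-z)g(z)<(\sigma+z)g(0)$. Thus $\Delta>0$ by (S.4), a contradiction. All positive coordinates of a maximizer are therefore equal. ∎

### S.2. Proof of Corollary 2.1

We use Theorem 1 of Vlassis and Thomas (2026), conjectured by Gaffke (2005).

> For $x\in[0,\infty)^r$, let $F_r(x)=P(\sum_{l=1}^rx_lE_l\le\sum_{l=0}^rE_l)$. If $U_1,\dots,U_r$ are independent and nonnegative with $EU_l\le1$, then $P\{F_r(U)\le t\}\le t$ for all $t\in[0,1]$.

Give each $h$ an independent Poisson process on $[0,1]$ with rate $-\log(1-\theta)$. Realize $I$ as the set of indices with at least one arrival. Mark each arrival of $h$ with $y_h$, and let $\mathbf y$ be the list of all marks.

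Divide $[0,1]$ into $r$ equal intervals, and let $U_l$ be $r/c$ times the sum of the marks in interval $l$. The $U_l$ satisfy the hypotheses above. Almost surely, for large $r$, no interval contains two arrivals. By the law of large numbers for $\sum_{l=0}^rE_l$, we then have $F_r(U)\to F(\mathbf y)$ almost surely. Here $F(y)=P(\sum y_iE_i\le c)$ as before, with value 1 for the empty list.

Fatou's lemma gives $P\{F(\mathbf y)\le t\}\le t'$ for every $t'>t$. Deleting repeated arrivals can only increase $F$, so
$$P\big\{F\big((y_h)_{h\in I}\big)\le t\big\}\le t.\tag{S.6}$$

Suppose $J\subseteq I$ is nonempty and $A=\sum_Jy_h^2\ge1+(|J|-1)\rho$. Then $A/k\ge b_k^2$ for all $k\le|J|$. By Theorem 2.6,
$$F\big((y_h)_{h\in I}\big)\le F\big((y_h)_{h\in J}\big)\le\max_{k\le|J|}P(b_k\Gamma_k\le c)\le\Phi_\rho(c).$$
Apply (S.6) with $t=\Phi_\rho(c)$. ∎

### S.3. A bound for an arbitrary design

Write $\|\cdot\|$ for the Euclidean norm, and ignore pools of depth zero. Put
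$$s_j=\frac\beta{\sigma_0}\sqrt{\frac{K_j}{2L}},\qquad v_h=(s_jw_{jh})_j,\qquad I=\{h:Z_h=1\},\qquad Y=\sum_{h\in I}v_h.$$
At frequency $\theta=c\theta_*$, the mean $m=EY=\theta s$ satisfies
$$\|m\|^2\le c^2/M,\qquad \theta\sum_h\|v_h\|_1=\|m\|_1\le c.\tag{S.7}$$

For a vector $0\le u\le s$, let $P_u$ be the law of independent counts $X_j\sim b(K_j,\varepsilon_0+\beta u_j/s_j)$, and let $\Lambda_u=dP_u/dP_0$. Given $I$, the data have law $P_Y$. We write $\mathbb E_u$ for expectation under $P_u$.

**Lemma S.1.** *Let $0\le u\le y\le s$, $0\le y'\le s$ and $t>0$. Then*
$$P_y\big\{\log\Lambda_u>L(\|y\|^2-\|y-u\|^2+t)\big\}\le\exp(-\sigma_0^2Lt^2/\|u\|^2),\tag{S.8}$$
$$\mathbb E_y(\Lambda_{y'}/\Lambda_u)\le\exp\{2L\langle y-u,y'\rangle\}.\tag{S.9}$$
*The right side of (S.8) is read as zero when $u=0$.*

*Proof.* Consider one read, with success probabilities $q,r,r'$ under $u,y,y'$. These lie in $[\varepsilon_0,1-\varepsilon_0]$, where $x(1-x)\ge\sigma_0^2$.

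The read's contribution to $\log\Lambda_u$ has range $a=\operatorname{logit}q-\operatorname{logit}\varepsilon_0\le(q-\varepsilon_0)/\sigma_0^2$. Its mean is
$$\mathrm{KL}(q\|\varepsilon_0)+(r-q)a\le\frac{(q-\varepsilon_0)^2+2(r-q)(q-\varepsilon_0)}{2\sigma_0^2}.$$
Over all reads, the means sum to at most $L(\|y\|^2-\|y-u\|^2)$ and the squared ranges to at most $2L\|u\|^2/\sigma_0^2$. Hoeffding's inequality gives (S.8).

The read's factor on the left of (S.9) is
$$1+\frac{(r-q)(r'-q)}{q(1-q)}\le\exp\frac{(r-q)(r'-\varepsilon_0)}{\sigma_0^2}.$$
Multiplying over reads gives (S.9). ∎

The next lemma shows that each carrier whose evidence is used costs $\log M$, however the pools overlap.

**Lemma S.2.** *Assume (2.3), let $\theta=c\theta_*$, and put $H=\sum_{h\in I}(\|v_h\|^2-\rho_M)_+$. For any sequence of designs and tests $\varphi$ with $\mathbb E_0\varphi=O(\pi_1)$, and any fixed $\xi>0$,*
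$$E\varphi\le P(H>1-\rho_M-\xi)+o(1).$$

*Proof. Step 1: regular carrier sets.* Let $\eta=L^{-1/4}$. Call pool $j$ deep if $m_j>1/(\eta M)$. By (S.7), $\sum_{j\text{ deep}}m_j\le\eta c^2$. Write $v_h=\tilde v_h+r_h$, where $r_h$ is the restriction of $v_h$ to the deep pools.

Let $Y'$ be an independent copy of $Y$, with probability and expectation denoted by $P'$ and $E'$. Let $\mathcal C=\{\|Y'\|_1\le\eta^{-1/2}\}$, and define
$$\Lambda=E'(1_{\mathcal C}\Lambda_{Y'}),\qquad Q(J)=E'\Big(1_{\mathcal C}\prod_{h\in J}\langle\tilde v_h,Y'\rangle\Big).$$
On $\mathcal C$ we have $\theta\sum_h\langle\tilde v_h,Y'\rangle\le1/(\eta^{3/2}M)$. Hence
$$E\sum_{J\subseteq I}(\eta^{3/2}M)^{|J|}Q(J)=E'\Big[1_{\mathcal C}\prod_h\big(1+\theta\eta^{3/2}M\langle\tilde v_h,Y'\rangle\big)\Big]\le e.$$

Call $I$ regular if

1. $\|Y\|_1\le\eta^{-1/2}$;
2. $\sum_{h\in I}\|r_h\|_1\le\eta^{1/2}$;
3. $\sum_{h\ne h'\in I}\langle v_h,v_{h'}\rangle\le M^{-1/2}$;
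4. $Q(J)\le\eta^{-1}(\eta^{3/2}M)^{-|J|}$ for all $J\subseteq I$.

The left sides of conditions 1–3 have means at most $c$, $\eta c^2$ and $c^2/M$. By Markov's inequality and the preceding display, $I$ is regular with probability tending to one.

*Step 2: truncation.* Fix a regular $I$. All error terms below are uniform over such sets. Let $B=\{h\in I:\|v_h\|_1\ge\eta\}$, so that $|B|\le\eta^{-3/2}=L^{3/8}$. For $J\subseteq B$, put
$$u_J=Y-\sum_{h\in B\setminus J}\tilde v_h.$$
All the vectors are nonnegative, so conditions 1–3 give
$$\begin{aligned}\|Y\|^2-\|Y-u_J\|^2&\le\sum_J\|v_h\|^2+\sum_{I\setminus B}\|v_h\|^2+\sum_{B\setminus J}\|r_h\|^2+M^{-1/2}\\&\le\sum_J\|v_h\|^2+\eta^{1/2}+\eta+M^{-1/2}.\end{aligned}$$
Let $\zeta=2\eta^{1/2}+\eta+M^{-1/2}$. Let $\mathcal A$ be the event that
$$\log\Lambda_{u_J}\le L\Big(\sum_J\|v_h\|^2+\zeta\Big)\quad\text{for every }J\subseteq B.$$
By (S.8) with $t=\eta^{1/2}$ and $\|u_J\|^2\le1/\eta$,
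$$P_Y(\mathcal A^c)\le2^{L^{3/8}}\exp(-\sigma_0^2L^{1/2})\to0.$$

*Step 3: the mixture likelihood ratio.* For each $Y'$, let $J(Y')=\{h\in B:\langle\tilde v_h,Y'\rangle>\eta^2\}$. If $J(Y')=J$, then $\langle Y-u_J,Y'\rangle\le|B|\eta^2\le\eta^{1/2}$. Writing $\Lambda_{Y'}=\Lambda_{u_J}\cdot\Lambda_{Y'}/\Lambda_{u_J}$ and using (S.9), we get
$$\mathbb E_Y(1_{\mathcal A}\Lambda_{Y'})\le\exp\Big\{L\Big(\sum_J\|v_h\|^2+\zeta+2\eta^{1/2}\Big)\Big\}.$$
By Markov's inequality and condition 4,
$$P'\{\mathcal C,\ J(Y')=J\}\le\eta^{-2|J|}Q(J)\le\eta^{-1-7|J|/2}M^{-|J|}.$$
Multiply these bounds and sum over $J\subseteq B$. Since $M=e^{\rho_ML}$ and $2^{|B|}\eta^{-1-7|B|/2}=e^{o(L)}$,
$$\mathbb E_Y(1_{\mathcal A}\Lambda)\le e^{L(H+o(1))}.$$

*Step 4: conclusion.* Put $\tau=e^{L(1-\rho_M-\xi/2)}=e^{-\xi L/2}/\pi_1$. Steps 2 and 3 show that $P_Y(\Lambda>\tau)\to0$, uniformly over regular $I$ with $H\le1-\rho_M-\xi$. Finally,
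$$E\varphi\le P(\|Y\|_1>\eta^{-1/2})+\mathbb E_0(\varphi\Lambda1_{\{\Lambda\le\tau\}})+P(\Lambda>\tau).$$
The first term tends to zero. The second is at most $\tau\mathbb E_0\varphi\to0$. The third is at most $P(H>1-\rho_M-\xi)+o(1)$. ∎

### S.4. Proofs of Theorems 2.1–2.5

**Proof of Theorem 2.1.** Given a procedure with $\mathit{mFDR}\le\alpha$, let $\varphi(x)=p^{-1}\sum_iE(\delta_i\mid\mathbf X_i=x)$, where $\mathbf X_i$ is the count vector at site $i$. By independence across sites, the procedure's power is the $G$-average of the power of $\varphi$. Its expected number of false rejections is $p\pi_0\mathbb E_0\varphi$, and this is at most $\alpha p\pi_1/(1-\alpha)$. Thus $\mathbb E_0\varphi=O(\pi_1)$, and Lemma S.2 applies.

Fix $c$ and $0<\xi<1-\rho$. For large $M$, the event $H>1-\rho_M-\xi$ provides a nonempty $J\subseteq I$ with
$$\sum_J\|v_h\|^2>1-\xi+(|J|-1)\rho_M\ge(1-\xi)\{1+(|J|-1)\rho\}.$$
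Apply Corollary 2.1 to $y_h=\|v_h\|/\sqrt{1-\xi}$. Since $\theta\to0$ and $\theta\sum_h\|v_h\|\le c$ by (S.7),
$$\limsup E\varphi\le\Phi_\rho\big(c/\sqrt{1-\xi}\big).$$
Let $\xi\to0$ and integrate over $G$ with the reverse Fatou lemma. The sequences of designs and procedures were arbitrary, so the upper bound follows. For a point mass $G$, Theorem 2.2 with a maximizing $k$ gives the matching lower bound. ∎

**Proof of Theorem 2.2.** The right side in step 1 of Definition 2.1 is $(b_k^2+o(1))L$. Since $K/L\to\infty$, $q_k$ eventually exists. The quadratic expansion of the divergence gives $q_k-\varepsilon_0\sim\beta b_k/N_*$, and hence $N_k\sim N_*/b_k$.

More generally, apply steps 3 and 4 to any standard design with $N\le N_k$ and $N/N_*\to\lambda>0$. By Chernoff's bound, a pool without carriers is flagged with probability at most $M^{-1}(\pi_1/L)^{1/k}$. So the probability that any such pool is flagged tends to zero, and a null site is called with probability at most $\pi_1/L$.

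In a pool with a carrier, the conditional mean of $X_j$ exceeds $Kq_k$ by at least $KL^{-1/4}(q_k-\varepsilon_0)$. This is of order $\sqrt K\,L^{1/4}$, while the variance is at most $K/4$. Such a pool is therefore flagged with probability tending to one.

The number of pools with carriers is $b(M,1-(1-\theta)^N)$, which converges to $\operatorname{Poisson}(c\lambda)$. The power thus tends to $\int P\{\operatorname{Poisson}(c\lambda)\ge k\}\,dG>0$, and $\mathit{mFDR}\le1/(L\cdot\mathit{Pow})\to0$. ∎

**Proof of Theorem 2.3.** We have $b_1=1$ and $b_k\ge k^{-1/2}$. By (S.1), it suffices to prove
$$P(\Gamma_k>5\sqrt k)\ge e^{-5}=0.006737\ldots\quad\text{for all }k\ge2.$$
For $k=2$ and $k=3$, the left side equals
$$(1+5\sqrt2)e^{-5\sqrt2}>0.0068\qquad\text{and}\qquad(38.5+5\sqrt3)e^{-5\sqrt3}>0.0081.$$
For $k\ge25$, it is at least $e^{-1}$ by (S.1).

For $4\le k\le25$, put $r=\sqrt k$ and $\chi(r)=r^2\{1+\log(5/r)\}-5r$. Stirling's bound $k!\le\sqrt{2\pi k}\,(k/e)^ke^{1/(12k)}$ gives
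$$P(\Gamma_k>5r)\ge\frac{(5r)^{k-1}e^{-5r}}{(k-1)!}\ge\frac{e^{\chi(r)}}{13}.$$
The derivative $\chi'(r)=r\{1+2\log(5/r)\}-5$ is concave, positive at 2 and zero at 5. So $\chi$ increases on $[2,5]$, and $e^{\chi(2)}/13>0.0074$. This proves the identity.

The remaining claims follow from Theorems 2.1 and 2.2, because $\Phi_\rho(c)-(1-e^{-c})\le e^{-5}$ for $c>5$. ∎

**Proof of Theorem 2.4.** In (i), $\|v_h\|=\|v_h\|_1/\sqrt d$, so $\theta\sum_h\|v_h\|\le c/\sqrt d$. Use this bound in the proof of Theorem 2.1.

In (ii), $H=|I|\{(\lambda^{-2}-\rho)_++o(1)\}$, and $|I|$ converges in law to $\operatorname{Poisson}(c\lambda)$. Lemma S.2 with small $\xi$ gives both upper bounds. If $\rho\lambda^2<1$ and $k=\lceil x\rceil>x$, then $\lambda<1/b_k$. Hence $N\le N_k$ eventually, and the proof of Theorem 2.2 gives the lower bound. ∎

**Proof of Theorem 2.5.** As in the proof of Theorem 2.2, $\mathcal P_1$ calls a null site with probability at most $\pi_1/L$. Its power is $1-(1-\theta)^{MN_1}+o(1)\to1-e^{-c}$.

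For the upper bound, take a test with $\mathbb E_0\varphi=O(\pi_1)=O(e^{-L})$, and fix $\xi\in(0,1)$. Uniformly over $\|y\|^2\le1-\xi$, inequality (S.8) with $u=y$ gives
$$\mathbb E_y\varphi\le e^{(1-\xi/2)L}\,\mathbb E_0\varphi+P_y\{\log\Lambda_y>(1-\xi/2)L\}\to0.$$
The power is therefore at most $P(\sum_{h\in I}y_h\ge1)+o(1)$, where $y_h=\|v_h\|_1/\sqrt{1-\xi}$.

Fix $c'\in(c,1)$. For small $\xi$, (S.7) shows that $-\log(1-\theta)\sum_hy_h\le c'$ eventually. If $\sum_Iy_h\ge1$, then (S.1) gives $P(\sum_Iy_hE_h\le c'\mid I)\le1-e^{-c'}$. By (S.6), with $c'$ in place of $c$, the power is at most $1-e^{-c'}+o(1)$. Let $c'\downarrow c$. ∎
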